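# WHAT DEEPER WALKS CANNOT ADD: ADDITIVE AND CLOSED-FORM LOCAL HEURISTICS IN INCIDENCE WALK ENCODINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two questions remain now that incidence random-walk encodings are known to contain the common-neighbor heuristics of link prediction. Which local scores, besides resource allocation, do the three query tokens hold on their own? And would walks deeper than three hold more? We answer the first for additive heuristics and the second for closed-form one-hop heuristics, over all finite simple graphs with no degree bound.

The additive $r$-hop heuristics that the query tokens determine at unbounded depth form a space of dimension exactly $6r+2$, with the endpoints ordered. It is spanned by the endpoints' degrees and by walk counts weighted by inverse degree. In particular, resource allocation is, up to scale, the only degree-weighted common-neighbor score they hold. Two queries in one $n$-vertex graph can have identical query tokens at every depth while having $1$ and $n/2-3$ common neighbors, a ratio optimal up to an additive constant.

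We then prove that a closed-form one-hop heuristic determined at unbounded depth is already determined at depth three, for any fixed number of message-passing steps and no token budget. This holds for the published encodings on the two smallest token sets, and on every one-hop token set when the encodings are neither averaged nor sorted. An example shows that the closed-form hypothesis cannot be dropped.

## 1 INTRODUCTION

Vephormer (Tien & Stevens, 2026) scores a candidate link from tokens for the vertices and edges around it, each carrying random-walk probabilities through depth three. Its authors prove three facts about these encodings. The query edge's token gives resource allocation (RA). The context tokens give every degree-weighted common-neighbor score, including the plain count (CN) and Adamic–Adar (AA). And depth three separates some queries that all these scores confuse. Each result adds to the list of what the encodings hold. We ask where the list ends.

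**Two questions.** The first is whether RA is special, or whether a better decoder could extract other local scores from the query tokens. The second is whether longer walks would supply new local scores. A long walk leaves the query's neighborhood, but it also returns many times, so it gives infinitely many exact equations involving that neighborhood. To rule out a decoder, one must construct finite graphs with different neighborhoods on which all of these equations agree.

**Cancelling the deep walks.** Suppose the query tokens of two queries agree through depth $2r+1$. We take several copies of each query and attach two graphs that are identical within $r$ hops. The attachments can be chosen so that the query tokens then agree at every depth. An additive $r$-hop heuristic cannot tell the attachments apart, which forces it to be a function of the shallow encodings.

**Completing the ball.** For heuristics that are not additive, we keep the one-hop subgraph and scale the degrees of its context vertices. We then build the rest of the graph so that every walk probability between two vertices of the ball is a fixed function of shallow data.

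We make three contributions.

- A classification of the additive local heuristics that the query tokens hold, at every radius (Theorem 2 and Corollary 3).
- The optimal factor within which the query tokens approximate each positively weighted common-neighbor score, given a bound on the common neighbors' degrees (Proposition 4).
- A proof that depth beyond three adds no closed-form one-hop heuristic, for the token sets and encodings specified in Corollary 6, and an example at the boundary of this statement (Proposition 7).

## 2 BACKGROUND

**Queries and balls.** A *query* $q=(G,u,v)$ is a finite, simple, connected graph with an ordered pair of adjacent vertices. Thus the query edge is already inserted, as it is when Vephormer computes its encodings. Write $A$ and $D$ for the adjacency and degree matrices, $d_x$ for the degrees, and $P=D^{-1}A$. For an endpoint $t\in\{u,v\}$, the other endpoint is $\bar t$, and $d_t^-=d_t-1$.

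The *$r$-ball*, for $r\ge1$, is the subgraph induced within distance $r$ of $\{u,v\}$, with each vertex labeled by its degree in $G$. Isomorphisms of balls fix $u$ and $v$ and preserve labels. The vertices of the one-hop ball other than $u,v$ form its *context*.

**Heuristics.** An *$r$-hop heuristic* is a real function of the $r$-ball's isomorphism type. The standard examples are
$$h_f=\sum_{c\in N(u)\cap N(v)}f(d_c),$$
where $f(d)=1$, $1/\log d$ and $1/d$ give CN, AA and RA. The *gluing* $q\oplus q'$ identifies the endpoints and query edges of two otherwise disjoint queries, and $kq$ glues $k$ copies of $q$. A heuristic is *additive* if $h(q\oplus q')=h(q)+h(q')$. Every $h_f$ is additive. So is every count of $u$–$v$ paths of a given length at least two, weighted by any function of their inner vertices' degrees.

**Tokens and rows.** We use Vephormer's four one-hop token sets, with no attributes and no token budget. *Extent* 2 consists of the *query tokens* $u$, $v$ and $uv$. Extent 4 also has the other edges at $u$ and $v$, extent 6 also has the context vertices, and extent 8 has every vertex and edge of the ball.

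The *full row* of a token at depth $K$ records its class and the following data for $0\le k\le K$.

- A vertex $x$ has its return $(P^k)_{xx}$ and its relative encoding $((P^k)_{xu},(P^k)_{xv})$.
- An edge $xy$ has its return $(P^k)_{xy}/d_y$ and the unordered pair of the relative sequences of $x$ and $y$.

The *published row*, which Vephormer reads, averages an edge's pair and then sorts each token's sequences toward $u$ and $v$ lexicographically, larger first. It is a function of the full row.

**Readability.** For $j\in\{0,1,\dots,\infty\}$, start from the rows and run $j$ rounds of color refinement on the incidence graph of the tokens. The *view* is the sequence of multisets of colors obtained. By induction on its layers, an identifier-free transformer with $j$ message-passing steps computes a function of the view. A heuristic is *readable* from a kind of view if any two queries with equal views have equal values. Depth $K=\infty$ is allowed, and $j=0$ unless stated otherwise.

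Giving the model the number of vertices does not remove our obstructions if disconnected inputs are allowed. Placing two queries in the disjoint union of their graphs changes no row.

## 3 THE QUERY TOKENS: ADDITIVITY FORCES INVERSE DEGREES

### 3.1 The query tokens count excursions

Let $\mathcal G=(D-zA)^{-1}=\sum_k z^kP^kD^{-1}$. For a partition $V=T\sqcup W$, put $R=(D_W-zA_W)^{-1}$, where $D_W$ holds the degrees in $G$. Block inversion gives
$$
\begin{aligned}
\mathcal G_{TT}&=(D_T-zA_T-z^2A_{TW}RA_{WT})^{-1},\\
\mathcal G_{WT}&=zRA_{WT}\,\mathcal G_{TT},\\
\mathcal G_{WW}&=R+z^2RA_{WT}\,\mathcal G_{TT}\,A_{TW}R.
\end{aligned}\tag{1}
$$
For $T=\{u,v\}$, call $F^q(z)=A_{TW}RA_{WT}=\sum_kF_kz^k$ the *excursion matrix*. Its coefficients count walks that avoid the endpoints except at their two ends:
$$(F_k)_{st}=\sum_{\substack{s\sim x_0\sim\cdots\sim x_k\sim t\\ x_0,\dots,x_k\in W}}\frac1{d_{x_0}\cdots d_{x_k}}.$$
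In particular $(F_0)_{uv}=\mathrm{RA}$. Each $F_k$ is a symmetric $2\times2$ matrix, so we may set
$$\theta_r(q)=(d_u^-,d_v^-,F_0,\dots,F_{2r-1})\in\mathbb Q^{6r+2}.$$
Call a function in $\mathbb Q(z)$ *admissible* if it equals $g_\nu(z)=\int(1-\lambda z)^{-1}d\nu(\lambda)$ for a finitely supported real signed measure $\nu$ on $(-1,1)$.

**Lemma 1 (Excursions).**

1. *For $K\ge1$, the full rows of the query tokens at depth $K$ determine, and are determined by, $d_u,d_v,F_0,\dots,F_{K-2}$.*
2. *The vector $\theta_r$ is a function of the $r$-ball. Both $\theta_r$ and $F$ add under gluing.*
3. *The entries of $F$ are admissible, and $F(1)\mathbf 1=(d_u^-,d_v^-)^\top$.*

### 3.2 Depth $2r+1$ holds every readable additive heuristic

**Theorem 2 (Cancellation).** *For queries $q,q'$ and $r\ge1$, the following are equivalent.*

1. *Their query tokens have equal full rows at depth $2r+1$.*
2. *There are an integer $k\ge1$ and queries $p,p'$ with isomorphic $r$-balls such that the query tokens of $kq\oplus p$ and $kq'\oplus p'$ have equal full rows at every depth.*

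The proof is in Appendix A. The difference of the excursion matrices is described by signed measures whose first $2r$ moments vanish. We express each, up to scale, as a difference of two birth–death chains that share their first $r$ states, and realize both chains by simple graphs.

**Corollary 3 (Classification).** *An additive $r$-hop heuristic is readable from the full rows of the query tokens at unbounded depth if and only if it is a real linear combination of the coordinates of $\theta_r$. These $6r+2$ coordinates are linearly independent. Depth $2r+1$ reads them all, and depth $2r$ does not. If the heuristic also vanishes whenever $d_u^-d_v^-=0$, only the coordinates $(F_k)_{uv}$ occur.*

At radius one, the last condition leaves the span of two scores:
$$\sum_{u\sim x\sim v}\frac1{d_x}\qquad\text{and}\qquad\sum_{\substack{u\sim x\sim y\sim v\\x,y\notin\{u,v\}}}\frac1{d_xd_y}.$$
Evaluating on a single path padded with leaves shows that $h_f$ is readable exactly when $df(d)$ is constant for $d\ge2$. The same test excludes the number of three-step paths, and the L3 score of Kovács et al. (2019), whose weight is $(d_xd_y)^{-1/2}$.

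### 3.3 Rescaled resource allocation is the best approximation

An estimate $\hat h$ is *within factor* $\gamma$ of $h$ if $h/\gamma\le\hat h\le\gamma h$.

**Proposition 4 (Exchanging unit fractions).** *Let $C,C'$ be nonempty finite multisets of integers at least 2 with equal sums of reciprocals. Some connected graph has non-edges $(u,v)$ and $(u,w)$ whose common neighbors have degree multisets $C$ and $C'$, and whose query tokens, after the respective edge is inserted, have equal full rows at every depth. Moreover:*

1. *Every function of the common neighbors' degrees that is readable from the query tokens, additive or not, is a function of RA.*
2. *Let $f>0$, and consider the queries whose common neighbors have degree at most $\Delta$. The best factor within which the query tokens approximate $h_f$, at any depth from 2 to $\infty$, is exactly*
$$\left(\frac{\max_{2\le d\le\Delta}df(d)}{\min_{2\le d\le\Delta}df(d)}\right)^{1/2}.$$
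*A constant multiple of RA attains it.*
3. *For every even $n\ge8$, there is such a graph on $n$ vertices in which the two pairs have $1$ and $n/2-3$ common neighbors. On $n$ vertices, no ratio above $(n-1)/2$ is possible.*

The proof is in Appendix B.

## 4 THE CONTEXT TOKENS: CLOSED FORMS STOP AT DEPTH THREE

### 4.1 Scaled balls have completions in which deep walks repeat shallow ones

For a one-hop ball $B$ and a positive integer $L$, let $LB$ be the same graph with every context degree label multiplied by $L$. It is again a ball, since leaves can supply the extra degree. For a context vertex $x$, define
$$s_t(x)=\sum_{\substack{y\text{ in the context}\\x\sim y\sim t}}\frac1{d_y},\qquad \ell(x)=\big(d_x,[x\sim u],[x\sim v],s_u(x),s_v(x)\big).$$
For the endpoints, put $\ell(u)=u$ and $\ell(v)=v$.

**Theorem 5 (Completion).** *Let $\mathcal B$ be a finite family of one-hop balls with nonempty contexts. For infinitely many $L$, there are functions $\Phi_0,\Phi_1,\dots$ and, for each $B\in\mathcal B$, a query $q_B$ with one-hop ball $LB$, such that in $q_B$*
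$$(P^k)_{xy}=\Phi_k\big(\theta_1(B),\ell(x),\ell(y),[x=y],[x\sim y]\big)$$
*for all vertices $x,y$ of $B$ and all $k\ge0$. The arguments are computed in $B$. The functions $\Phi_k$ are shared by the whole family and are invariant under exchanging the names $u$ and $v$.*

The proof is in Appendix C. We place the contexts inside a sign matrix whose cube is a multiple of itself, so that its powers produce no new patterns. We then add vertices that fill out the degrees and make each return depend on its degree in the same way.

### 4.2 Depth three reads what unbounded depth reads

A one-hop heuristic $h$ has *closed form* if, for each ball $B$, the values $h(LB)$ at positive integers are given by one expression in $L$. The expression may use real constants, arithmetic operations, $\exp$ and $\log$, and must be defined for all real $L\ge1$. This includes CN, AA, RA, Jaccard and L3. It also includes every function of the one-hop subgraph that ignores the degree labels.

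**Corollary 6 (Depth three is complete).** *Fix $j\in\{0,1,\dots,\infty\}$ rounds and one of the following:*

*(a) full rows at extent 2, 4, 6 or 8;*

*(b) published rows at extent 2 or 4.*

*A closed-form one-hop heuristic that is readable at unbounded depth is readable at depth three, with the same rows, extent and rounds.*

The proof is in Appendix D. At extent 2, the score $(F_1)_{uv}$ shows that three cannot be lowered. For published rows at extents 6 and 8 we obtain only the weaker consequence of (a): any closed-form one-hop heuristic they read is readable from full rows at depth three.

**Proposition 7 (The boundary).** *Let $h=1$ if $G$ is the join of the edge $uv$ with a single cycle, and $h=0$ otherwise. At extent 8, this one-hop heuristic is readable from published rows at unbounded depth. It is not readable at any finite depth, even from full rows with $j=\infty$.*

So the closed-form hypothesis cannot be dropped. The same $h$ is a function of the two-hop subgraph without degree labels, so Corollary 6 also fails for heuristics of radius two.

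## 5 RELATED WORK

**Heuristics as walks.** Zhou et al. (2009) introduced RA, and Liu & Lü (2010) identified it with a scaled two-step probability. Tien & Stevens (2026, Propositions 3 and 4) prove the inclusions from which we start. They remark that CN and AA need the context tokens. Proposition 4 proves this at every depth, with the optimal approximation factor. Shi & Meyer (2026) motivate inverse-degree weights on paths statistically, in a hyperbolic model. Corollary 3 reaches those weights from additivity and locality.

**Expressivity and walk length.** Black et al. (2024) compare positional encodings by the graphs they distinguish. Gai et al. (2025) characterize the homomorphism counts of spectral invariant networks, and Lachi et al. (2025) order message-passing link models by expressivity. Fuhlbrück et al. (2024) and Flora et al. (2026) show that distinguishing vertices or graphs can require walks of length linear in the graph's size. We ask instead which functions of a fixed neighborhood are determined whatever lies outside it. For the heuristics treated here, the required depth is independent of the graph's size.

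**The tools.** Benjamini et al. (2006) used additivity under gluing at a root to construct trees with equal return distributions. Theorem 2 uses that idea, starting from arbitrary queries and controlling the attachments' $r$-balls. The correspondence between birth–death chains and orthogonal polynomials is due to Karlin & McGregor (1959). Butler (2014) used twin vertices to obtain cospectrality for the walk operator. The block Hadamard matrix in Appendix C is a standard device, related to constructions of Wallis (1971), Kharaghani (1985) and Fon-Der-Flaass (2002). The additional step here is the exact correction for unequal prescribed degrees.

## 6 CONCLUSION

Among additive local heuristics, the query tokens hold exactly the linear combinations of endpoint degrees and inverse-degree excursion counts. Among closed-form one-hop heuristics, in the settings of Corollary 6, depth three holds everything that unbounded depth does.

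These are worst-case statements, and the constructions use large degrees. Deeper walks may still improve prediction by describing the graph beyond the ball. We leave open whether $k=1$ always suffices in Theorem 2, what changes under a global degree bound, and whether Corollary 6 holds for published rows at the two larger extents.

## A CANCELLATION AND CLASSIFICATION

Auxiliary notation is local to each appendix. Throughout, $\mathbf a_t$ is the indicator vector of the neighbors of $t$ in $W$.

**Proof of Lemma 1.** The rows consist of the entries $(P^k)_{st}$ for $s,t\in\{u,v\}$ and $k\le K$, together with quotients by the degrees. Since $P_{t\bar t}=1/d_t$, they are equivalent to $\mathcal G_{TT}$ modulo $z^{K+1}$. Inverting this series in (1) proves part 1.

In a walk counted by $F_k$, the vertex $x_i$ is within distance $\min(i+1,k+1-i)$ of the endpoints. This is at most $r$ when $k\le2r-1$. Also, an excursion in a glued query stays in one piece. This proves part 2.

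Since $G$ is connected, the killed walk $D_W^{-1}A_W$ has spectral radius below one. It is similar to the symmetric matrix $D_W^{-1/2}A_WD_W^{-1/2}$, so the spectral theorem gives admissibility. Finally, $(D_W-A_W)\mathbf1=A_{WT}\mathbf1$, and therefore $F(1)\mathbf1=A_{TW}\mathbf1=(d_u^-,d_v^-)^\top$. □

### A.1 Realizing a signed measure outside the ball

Fix $r$. Let $\mathcal N$ consist of the matrix functions $E$ such that $kE=F^p-F^{p'}$ for some integer $k\ge1$ and queries $p,p'$ with isomorphic $r$-balls. Gluing, exchanging $p$ with $p'$, and changing $k$ show that $\mathcal N$ is a vector space over $\mathbb Q$.

**Lemma 8.** *Let $\phi$ be admissible, with $\phi=O(z^{2r})$ and $\phi(1)=0$. For each column vector $\xi\in\{(1,0),(0,1),(1,1)\}$, we have $\phi\,\xi\xi^\top\in\mathcal N$.*

We use the following standard facts about orthogonal polynomials (Chihara, 1978). A probability measure $\mu$ with exactly $N$ atoms has an $N\times N$ Jacobi matrix $J$. This matrix is symmetric and tridiagonal, with diagonal entries $\alpha_i$ and off-diagonal entries $\sqrt{\beta_i}>0$.

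- Its eigenvalues are the atoms, and $g_\mu=((I-zJ)^{-1})_{11}$.
- The entry $\alpha_i$ is a rational function over $\mathbb Q$ of the moments through order $2i-1$. Likewise $\beta_i$ is one of the moments through order $2i$. Both are continuous in the positive weights of the atoms.
- If $\mu$ is symmetric about $a$, then every $\alpha_i=a$.

**Proof.** *A reference measure.* Write $\phi=g_\nu$. The nonzero atoms of $\nu$ are the reciprocals of the poles of $\phi\in\mathbb Q(z)$, so its support is closed under algebraic conjugation. Add $r+1$ rational points of $(-1,1)$ to the support, and call the result $\Lambda$. Choose an integer $M\ge2$ so large that $a=1/M$ satisfies $\Lambda\subset(2a-1,1)$.

The uniform probability measure $\mu_1$ on $\Lambda\cup(2a-\Lambda)$ is symmetric about $a$. Its support is closed under conjugation, so $g_{\mu_1}\in\mathbb Q(z)$. Choose an integer multiple $\tau$ of $M$ with $\tau>g_{\mu_1}(1)$. For a rational $\lambda<1$ close enough to 1, the uniform measure $\mu_2$ on $\{\lambda,2a-\lambda\}$ has $g_{\mu_2}(1)>\tau$. Some convex combination $\mu$ of $\mu_1$ and $\mu_2$, with positive rational coefficients, therefore has $g_\mu(1)=\tau$. It is symmetric about $a$, has rational moments, and has $N\ge r+1$ atoms, all in $(-1,1)$.

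For small rational $\epsilon>0$, the measure $\mu'=\mu+\epsilon\nu$ is positive on the same atoms. It has rational moments, which equal those of $\mu$ in orders $0,\dots,2r-1$, and $g_{\mu'}(1)=\tau$. The Jacobi diagonal of $\mu$ is constantly $a>0$, so that of $\mu'$ is positive for small $\epsilon$.

*Two chains.* For either measure, set $\pi_N=0$ and define, going downward,
$$\omega_i=1-\alpha_i-\pi_i,\qquad \pi_{i-1}=\beta_{i-1}/\omega_i.$$
The $\omega_i$ are the pivots of the positive definite matrix $I-J$, eliminated from its last row. Thus they are positive, and $\omega_1=1/g(1)=1/\tau$. Each $(\omega_i,\alpha_i,\pi_i)$ is a rational probability vector, which we read as the probabilities of moving down, staying and moving up.

Let $Q$ be tridiagonal with $Q_{ii}=\alpha_i$, $Q_{i,i+1}=\pi_i$ and $Q_{i+1,i}=\omega_{i+1}$. Since $\pi_i\omega_{i+1}=\beta_i$, it is diagonally similar to $J$. Hence $((I-zQ)^{-1})_{11}=g$.

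The recursion also runs upward, as
$$\omega_1=1/\tau,\qquad \pi_i=1-\alpha_i-\omega_i,\qquad \omega_{i+1}=\beta_i/\pi_i.$$
The two measures share $\alpha_1,\dots,\alpha_r$ and $\beta_1,\dots,\beta_{r-1}$. Their chains therefore share the first $r$ probability vectors.

*Two simple graphs.* Let $b\in\{1,2\}$ be the number of ones in $\xi$, and put $\delta_1=b\tau$. Then $\delta_1\omega_1=b$ and $\delta_1\alpha_1=b\tau/M$ are integers, and so is $\delta_1\pi_1$. For each $i\ge2$, choose a positive integer $\delta_i$ that clears the denominators of the $i$th probability vector in both chains.

Define layer sizes by
$$n_i\delta_i\pi_i=n_{i+1}\delta_{i+1}\omega_{i+1}.$$
Choose the same $n_1$ for both chains, so that all sizes are even integers larger than all the $\delta_i$. Put a $\delta_i\alpha_i$-regular simple graph on layer $i$. Between layers $i$ and $i+1$, put a simple biregular graph with degrees $\delta_i\pi_i$ and $\delta_{i+1}\omega_{i+1}$. These graphs exist because the sizes are even, the sizes exceed the degrees, and the edge counts match. Make identical choices on the first $r$ layers. Finally, join all of layer 1 to the endpoints selected by $\xi$, and add the edge $uv$.

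Every vertex in layer $i$ has degree $\delta_i$ and is at distance $i$ from the endpoints. The two queries thus have isomorphic $r$-balls. Their killed walks act as $Q$ on functions constant on layers, so each excursion matrix is $(n_1/\delta_1)g\,\xi\xi^\top$. The difference is $(\epsilon n_1/\delta_1)\phi\,\xi\xi^\top$, a nonzero rational multiple of the required matrix. □

### A.2 Proof of Theorem 2

If statement 2 holds, then $k\theta_r(q)+\theta_r(p)=k\theta_r(q')+\theta_r(p')$ and $\theta_r(p)=\theta_r(p')$. Lemma 1 gives statement 1.

Conversely, let $E=F^{q'}-F^q$. By Lemma 1, it is symmetric, has admissible entries, is $O(z^{2r})$, and has zero row sums at $z=1$. Thus $E(1)$ is a rational multiple of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$.

Consider two auxiliary queries. Besides the query edge, the first has two internally disjoint $u$–$v$ paths, each with $2r+1$ inner vertices. The second has a cycle through $u$ and a disjoint cycle through $v$, each with $2r+1$ other vertices. Their $r$-balls are isomorphic, so the difference $E^0$ of their excursion matrices lies in $\mathcal N$ and has all the properties just listed for $E$. Also $E^0(1)_{uv}>0$.

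Choose $c\in\mathbb Q$ such that $\tilde E=E-cE^0$ vanishes at $z=1$. Then
$$\tilde E=(\tilde E_{uu}-\tilde E_{uv})\begin{pmatrix}1&0\\0&0\end{pmatrix}+(\tilde E_{vv}-\tilde E_{uv})\begin{pmatrix}0&0\\0&1\end{pmatrix}+\tilde E_{uv}\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
Each term lies in $\mathcal N$ by Lemma 8, so $E\in\mathcal N$. This gives $k,p,p'$ with $kF^q+F^p=kF^{q'}+F^{p'}$. The endpoint degrees agree too, and Lemma 1 gives statement 2. □

### A.3 Proof of Corollary 3

Linear combinations of the coordinates of $\theta_r$ are additive, $r$-hop and readable at depth $2r+1$, by Lemma 1.

Conversely, let $h$ be additive, $r$-hop and readable. If $\theta_r(q)=\theta_r(q')$, then Theorem 2 gives $kh(q)+h(p)=kh(q')+h(p')$ with $h(p)=h(p')$. So $h$ is a function of $\theta_r$, additive on the semigroup of its values. Such a function extends to the group of differences, then to its rational span, and then to a $\mathbb Q$-linear map $\mathbb Q^{6r+2}\to\mathbb R$. That map is a linear form with real coefficients.

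For independence, first suppose that a linear form vanishes on all queries with $d_v^-=0$. On these queries only $d_u^-$ and the $(F_k)_{uu}$ can be nonzero. Suppose some $(F_k)_{uu}$ has a nonzero coefficient, and take the largest such $k$. Compare a very long cycle through $u$ with a cycle through $u$ having $k+1$ other vertices, using two leaves at $u$ for the latter when $k=0$. The two queries agree in $d_u^-$ and in $(F_i)_{uu}$ for $i<k$, but differ at $i=k$. This is a contradiction. So all these coefficients vanish, and then so does that of $d_u^-$. The same argument applies at $v$, which proves the corollary's last assertion.

A form that vanishes on all queries therefore involves only the $(F_k)_{uv}$. A $u$–$v$ path with $k+1$ inner vertices has $(F_i)_{uv}=0$ for $i<k$ and $(F_k)_{uv}>0$. Taking the largest $k$ with a nonzero coefficient again gives a contradiction, so the form is zero.

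Finally, if $(F_{2r-1})_{uv}$ were readable at depth $2r$, it would be an additive function of the earlier coordinates. It would then be linear in them, contrary to independence. □

## B EXCHANGING COMMON NEIGHBORS

**Proof of Proposition 4.** Start with an independent set $T=\{u,v,w,y\}$. For every entry $d$ of either multiset, add two nonadjacent twins $x,x'$.

- For an entry of $C$, join $x$ to $u,v$ and join $x'$ to $w,y$.
- For an entry of $C'$, join $x$ to $u,w$ and join $x'$ to $v,y$.

Give both twins the same $d-2$ further neighbors outside $T$, for example fresh vertices. The graph is connected and has the required common-neighbor degrees.

The vector $\mathbf g=\mathbf a_v-\mathbf a_w$ takes opposite values on each twin pair and vanishes elsewhere. Hence $A_WD_W^{-1}\mathbf g=0$, and so $R\mathbf g=D_W^{-1}\mathbf g$. It follows that
$$\mathbf a_u^\top R\mathbf g=-\mathbf a_y^\top R\mathbf g=\sum_{d\in C}\frac1d-\sum_{d\in C'}\frac1d=0,\qquad(\mathbf a_v+\mathbf a_w)^\top R\mathbf g=0.$$
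Thus $A_{TW}RA_{WT}$ is invariant under exchanging $v$ and $w$. The four vertices of $T$ have equal degrees before insertion. So the same exchange carries $D_T-zA_T$ for the query $uv$ to that for the query $uw$. By (1), the query tokens agree at every depth.

Part 1 follows, since RA is zero only for the empty multiset.

For part 2, let $d$ and $d'$ maximize and minimize $df(d)$. Take $d$ copies of $d$ for $C$ and $d'$ copies of $d'$ for $C'$. One estimate must serve for both values $df(d)$ and $d'f(d')$, which gives the lower bound. Every permitted query satisfies $d'f(d')\,\mathrm{RA}\le h_f\le df(d)\,\mathrm{RA}$. Multiplying RA by the geometric mean of these two constants attains the bound.

For part 3, put $k=n/2-3$. Take $C=\{2\}$, and let $C'$ consist of $k$ copies of $2k$. Instead of using fresh vertices, join any two distinct twin pairs of $C'$ completely. The graph has $2k+6=n$ vertices. The upper bound follows from $2\,\mathrm{RA}\le\mathrm{CN}\le(n-1)\mathrm{RA}$. □

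## C THE COMPLETION

### C.1 A host whose Green function is linear in the adjacency

**Lemma 9.** *Let $X$ be a nonempty graph with positive integer labels $c_x$. For infinitely many $L$, there is a connected simple graph $W$ containing $X$ as an induced subgraph, and a set $Z\supseteq V(X)$ of its vertices, with the following property.*

*Put $d_x=\deg_W(x)+2[x\in Z]$, $R=(\operatorname{diag}(d)-zA_W)^{-1}$ and $\chi_x=(1,1/d_x)^\top$. For all $x,y\in V(X)$, we have $d_x=Lc_x$ and*
$$R_{xy}=\alpha\frac{[x=y]}{d_x}+\beta\frac{[x\sim y]}{d_xd_y}+\chi_x^\top\Gamma\chi_y,\qquad(R\mathbf1_Z)_x=\chi_x^\top\gamma.\tag{2}$$
*The scalars $\alpha,\beta$, the symmetric $2\times2$ matrix $\Gamma$ and the vector $\gamma$ are rational in $z$ and independent of $x,y$.*

**Proof.** *The sign matrix.* Let $\kappa$ be the least common multiple of the labels. Add isolated vertices labeled $\kappa$ until $m=\sum_i\kappa/c_i$ is a power of two. Number the vertices $1,\dots,s$, and write $w_i=\kappa/c_i$. Then $s\le m$ and $1\le w_i\le m$.

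For $i,j\in[m]$, put $\sigma_{ij}=1$ if $i$ and $j$ are adjacent vertices of $X$, and $\sigma_{ij}=-1$ otherwise. Let $U$ be the Sylvester Hadamard matrix of order $m$, whose first row is all ones. Define the symmetric matrix
$$H_{(i,a),(j,b)}=\sigma_{ij}U_{aj}U_{bi}.$$
Its diagonal is $-1$, and $H_{(i,1),(j,1)}=\sigma_{ij}$. Also
$$(H^2)_{(i,a),(i',a')}=\sum_j\sigma_{ij}\sigma_{ji'}U_{aj}U_{a'j}\sum_bU_{bi}U_{bi'}=m^2[i=i'][a=a'].$$

For a large integer $N$, put
$$n=4m^2\kappa N,\qquad L=4m^4N^2,\qquad d_i=Lc_i,$$
so that $n^2=4\kappa^2L$. The set $\Omega=[m]^2\times\{\pm1\}^2\times[\kappa N]$ has $n$ elements, written $\omega=(p,\varepsilon,\eta,\iota)$. Enumerating the columns of $H$ by $k=1,\dots,m^2$, define
$$S_{\omega\omega'}=\varepsilon\varepsilon'H_{pp'},\qquad\psi_k(\omega)=\eta H_{pk}.$$
The sign vectors $\mathbf1,\psi_1,\dots,\psi_{m^2}$ are mutually orthogonal and lie in the kernel of $S$. Moreover,
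$$(S^2)_{\omega\omega'}=n\varepsilon\varepsilon'[p=p'],\qquad S^3=(n^2/m^2)S.\tag{3}$$

*The graph.* Let $Z=[s]\times\Omega$ and $Z_i=\{i\}\times\Omega$. Join $(i,\omega)$ to $(j,\omega')$ when $S_{\omega\omega'}=1$. This gives a simple graph that is regular of degree $sn/2$. The vertices $x_i=\big(i,((i,1),1,1,1)\big)$ induce $X$ together with the added isolated vertices.

Put $C=sn/2+2$ and $k_i=m^2-mw_i$. Add a set $Y$ of $n$ vertices. For each $i$, add three kinds of vertex.

- **(a)** For each $k\le k_i$ and each sign, add $c_i$ vertices adjacent to the half of $Z_i$ on which $\psi_k$ has that sign.
- **(b)** Add $e_i=d_i/2+C-k_ic_i$ vertices adjacent to all of $Z_i$.
- **(c)** Add $f_i=d_i/2-2C$ vertices adjacent to all of $Z_i\cup Y$.

For large $N$, both $e_i$ and $f_i$ are positive integers. The resulting graph $W$ is connected through $Y$. The counts satisfy
$$C+k_ic_i+e_i+f_i=d_i,\qquad k_ic_i+e_i+f_i/2=3d_i/4.\tag{4}$$
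The first identity says that $\deg_W(x)+2=d_i$ on $Z_i$.

*Eliminating the added vertices.* We take the Schur complement onto $Z$. Write $\mathbf J$ for an all-ones matrix. The added vertices subtract $z^2$ times the following matrices.

- Kind (a) has degree $n/2$ and contributes $(c_i/n)\sum_{k\le k_i}(\mathbf J+\psi_k\psi_k^\top)$ on $Z_i$.
- Kind (b) has degree $n$ and contributes $(e_i/n)\mathbf J$ on $Z_i$.
- Kind (c) has degree $2n$ and is completely joined to $Y$. After $Y$ is eliminated, the inverse on these vertices is $I/(2n)+\gamma_0(z)\mathbf J$ for a rational function $\gamma_0$. They contribute $(f_i/2n)\mathbf J$ on each $Z_i$, plus $\gamma_0\mathbf f\mathbf f^\top$, where $\mathbf f$ equals $f_i$ on $Z_i$.

Let $D_Z$ be the diagonal matrix with entry $d_i$ on $Z_i$, and let $\zeta=(d_i^{-1/2})_{i\le s}$. Define
$$M=\tfrac12\zeta\zeta^\top\otimes S,\qquad\Pi_0=\bigoplus_i\frac{\mathbf J}n,\qquad\Pi_2=\bigoplus_i\sum_{k\le k_i}\frac{\psi_k\psi_k^\top}n.$$
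The adjacency matrix on $Z$ has entries $(1+S_{\omega\omega'})/2$. Using the second identity in (4), we obtain
$$D_Z^{-1/2}(R_{ZZ})^{-1}D_Z^{-1/2}=I-zM-\frac{z^2}L\Pi_2-\frac{3z^2}4\Pi_0-E,\tag{5}$$
where $E=D_Z^{-1/2}\big(\tfrac z2\mathbf1\mathbf1^\top+z^2\gamma_0\mathbf f\mathbf f^\top\big)D_Z^{-1/2}$. Since $f_i$ is affine in $d_i$, the symmetric matrix $E$ has its range in
$$\mathcal V=\operatorname{span}\{D_Z^{1/2}\mathbf1,\ D_Z^{-1/2}\mathbf1\}\subseteq\operatorname{range}\Pi_0.$$

*Inverting.* We have $\|\zeta\|^2=m/(\kappa L)$. With (3) and $n^2=4\kappa^2L$, this gives $M^3=M/L$. So $\Pi_1=LM^2$ is the orthogonal projection onto the range of $M$. The projections $\Pi_0,\Pi_1,\Pi_2$ have mutually orthogonal ranges. Inverting (5) on each range gives
$$D_Z^{1/2}R_{ZZ}D_Z^{1/2}=I+\frac{zM+(z^2/L)(\Pi_1+\Pi_2)}{1-z^2/L}+\frac{3z^2/4}{1-3z^2/4}\Pi_0+E',\tag{6}$$
where $E'$ is symmetric with range in $\mathcal V$.

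At the position $(x_i,x_j)$, the matrices $M,\Pi_0,\Pi_1,\Pi_2$ have the respective entries
$$\frac{[i\sim j]-1/2}{\sqrt{d_id_j}},\qquad\frac{[i=j]}n,\qquad\frac{mw_i[i=j]}n,\qquad\frac{k_i[i=j]}n.$$
The last two sum to $m^2[i=j]/n$, whose coefficient does not depend on $i$. This is why $k_i$ was chosen as it was.

Finally, $D_Z^{-1/2}\mathcal V=\operatorname{span}\{\mathbf1,D_Z^{-1}\mathbf1\}$. So $E'$, and the term $-1/2$ in the entry of $M$, contribute an expression $\chi_x^\top\Gamma\chi_y$ to $R_{xy}$. This proves the first formula in (2). The operator in (6) preserves $\mathcal V$, which contains $D_Z^{-1/2}\mathbf1$. Thus $R_{ZZ}\mathbf1\in D_Z^{-1/2}\mathcal V$, which is the second formula. □

### C.2 Proof of Theorem 5

Apply Lemma 9 to the disjoint union of the contexts in $\mathcal B$, with their degree labels. The same host $W$ will serve every ball.

For $B\in\mathcal B$, add four vertices $T=\{u,v,u^*,v^*\}$ and the edge $uv$. Join each $t\in\{u,v\}$ to its neighbors in the context of $B$, and join $t^*$ to all the other vertices of $Z$. Every vertex of $Z$ gains exactly two edges. The result is a query $q_B$ with one-hop ball $LB$, and the matrix $R$ of Lemma 9 is the matrix $R$ of (1) for this $T$.

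The columns of $A_{WT}$ are $\mathbf a_u$, $\mathbf a_v$, $\mathbf1_Z-\mathbf a_u$ and $\mathbf1_Z-\mathbf a_v$. Compute $d_x,s_t,F_0,F_1$ in $LB$, where they are fixed rescalings of their values in $B$. For $t\in\{u,v\}$, put
$$\chi^t=\sum_y\mathbf a_t(y)\chi_y=\big(d_t^-,(F_0)_{tt}\big)^\top.$$
For a context vertex $x$ and $t,t'\in\{u,v\}$, formula (2) gives
$$
\begin{aligned}
(R\mathbf a_t)_x&=\frac{\alpha[x\sim t]+\beta s_t(x)}{d_x}+\chi_x^\top\Gamma\chi^t,\\
\mathbf a_{t'}^\top R\mathbf a_t&=\alpha(F_0)_{t't}+\beta(F_1)_{t't}+(\chi^{t'})^\top\Gamma\chi^t,\\
\mathbf a_t^\top R\mathbf1_Z&=(\chi^t)^\top\gamma.
\end{aligned}
$$
The quantity $\mathbf1_Z^\top R\mathbf1_Z$ does not depend on $B$, and $t^*$ has degree $|Z|-d_t^-$.

By (1), the matrix $\mathcal G_{TT}$ is therefore a function of $\theta_1(B)$. Row $x$ of $RA_{WT}$ is a function of $\theta_1(B)$ and $\ell(x)$. The entry $R_{xy}$ is a function of $d_x,d_y,[x=y],[x\sim y]$. The remaining identities in (1) now express every $\mathcal G_{xy}$ on the ball in terms of the stated arguments. Let $\Phi_k$ be the coefficient of $z^k$ in $d_y\mathcal G_{xy}$. All these formulas treat $u$ and $v$ alike. □

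## D DEPTH THREE, AND ITS BOUNDARY

**Proof of Corollary 6.** Let $q,q'$ have equal depth-three views and one-hop balls $B,B'$. We must show that $h(B)=h(B')$.

In case (a), Lemma 1 gives $\theta_1(B)=\theta_1(B')$. In case (b), the endpoint rows determine $\theta_1$ up to exchanging $u$ and $v$. Published views are invariant under that exchange, so a heuristic readable from them is too. We may therefore assume equality in both cases. If one context is empty, so is the other, and we are done. Otherwise apply Theorem 5 to $\{B,B'\}$.

We claim that one map, shared by both queries, takes each token's depth-three row in the original query to its unbounded row in the completion.

In case (a), depth zero identifies the endpoints. For a context vertex $x$,
$$P_{xt}=\frac{[x\sim t]}{d_x},\qquad(P^2)_{xt}=\frac1{d_x}\left(\frac{[x\sim\bar t]}{d_{\bar t}}+s_t(x)\right).$$
Given the common $\theta_1$, the relative encoding of $x$ thus determines $\ell(x)$. An edge's full row determines the unordered pair of its ends' labels. Theorem 5 gives the claim.

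In case (b), call $(d_t,(P^2)_{tt},(P^3)_{tt})$ the *profile* of the endpoint $t$. An endpoint's row gives its profile. The query edge is identified at depth zero, and its completed row depends only on $\theta_1$.

Consider a context edge $tx$. Its sequence $\rho_k$ toward $t$ sorts first, because $\rho_0=1/2$ while the other sequence starts at zero. Write $r_k$ for its returns. Then
$$2\rho_1=\frac1{d_x},\qquad r_1=\frac1{d_xd_t},\qquad(P^k)_{xt}=d_tr_k,\qquad(P^k)_{tt}=2\rho_k-d_tr_k.$$
So its row gives the profile of $t$ and the probabilities $(P^k)_{xt}$ for $k\le3$. Its other sequence gives $(P^k)_{t\bar t}+(P^k)_{x\bar t}$.

If $u$ and $v$ have different profiles, these data and $\theta_1$ determine $t$ and $\ell(x)$. If their profiles are equal, then $\theta_1$ is invariant under exchanging them, and the data determine $(t,\ell(x))$ up to that exchange. By the symmetry of $\Phi_k$, the exchange does not alter the completed published row. The same two cases cover the endpoint tokens. This proves the claim.

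Completion leaves the incidence graph of the tokens unchanged. By induction on the rounds, each completed color is a fixed function of the corresponding original color. So $q_B$ and $q_{B'}$ have equal unbounded views, and $h(LB)=h(LB')$ for infinitely many integers $L$.

The difference of the two closed forms is a logarithmico-exponential function of $L$. Hardy (1910) proved that such a function is, for all sufficiently large arguments, either identically zero or never zero. Ours is therefore eventually zero. It is real analytic on $[1,\infty)$, so it vanishes at $L=1$. □

**Proof of Proposition 7.** The value is 1 exactly when all context vertices are common neighbors of degree four and induce one cycle. So $h$ is a one-hop heuristic.

The vertex rows show whether all $s$ context vertices are common neighbors of degree four. If they are, each has at most two context neighbors. The context is then 2-regular exactly when there are $3s+1$ edge tokens. If either test fails, or $s=0$, then $h=0$.

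Otherwise the ball is the whole graph. The vertex returns sum to $\operatorname{tr}P^k$, so at unbounded depth they determine the spectrum of $P$. On vectors supported on the context $X$ with sum zero, $P$ acts as $A_X/4$. Its other eigenvalues are $1$, $-1/(s+1)$ and $1/(s+1)-1/2$. Hence $1/2$ is an eigenvalue exactly when $X$ is disconnected. This determines $h$.

For a finite depth $K$, take $s>K+2$ and compare the contexts $C_{2s}$ and $C_s\sqcup C_s$. In both, $R=(4I-zA_X)^{-1}$ satisfies $R\mathbf1=\mathbf1/(4-2z)$. Its diagonal and edge entries agree through order $z^K$, because a walk that short between equal or adjacent vertices cannot wind around a cycle.

By (1), the depth-$K$ rows agree between the two graphs and depend only on the kind of token. The kinds are $u$, $v$, the query edge, a context vertex, an edge from $u$ to the context, an edge from $v$ to the context, and a cycle edge. They form equitable partitions of the two incidence graphs with equal sizes and parameters, so no round of refinement separates the views. The values of $h$ are 1 and 0. □
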